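\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\lo}{\underline u}
\newcommand{\hi}{\overline u}

\begin{document}

\title{A Short Proof of Convergence for\\ Extreme Signalling with Infinite Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In road networks and other shared infrastructure, what an operator announces about past congestion shapes future congestion. In a scheme of Mare\v{c}ek, Shorten, and Yu [Int.\ J.\ Control 89(10), 2016], the operator announces the lowest and the highest cost recorded for each resource. Their main theorem concerns infinite recall and a population drawn i.i.d.\ from finitely many profiles. It states that the shares of agents using the resources converge in distribution, provided the costs have a small Lipschitz constant. In this paper, we prove the theorem in a few lines and for arbitrary costs, by observing that the signal changes only finitely many times. The limit law is unique for each initial signal. We show by example that it can depend on that signal, however small the Lipschitz constant.
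\end{abstract}

\section{Introduction}

Roads, like many other resources, become more costly to each user as more users share them. A central authority that publishes the costs it has measured closes a feedback loop: the announcement drives the choices, and the choices determine the next announcement. Mare\v{c}ek, Shorten, and Yu \cite{MSY16} proposed \emph{$r$-extreme signalling}, in which the announcement for a resource is the range of its costs over the last $r$ periods. Their main result \cite[Theorem 1]{MSY16} is that the congestion converges in distribution when the recall is infinite, the population is drawn i.i.d.\ from finitely many profiles, and the costs have a small Lipschitz constant. Their argument seeks to show that an iterated function system is contractive on average, and then appeals to a limit theorem of Barnsley et al.\ \cite{BDEG88,BEH89}.

To see why less is needed, picture a road-side display with the best and the worst travel time ever recorded on a road. The first number can only fall, and the second can only rise. With finitely many drivers, there are only finitely many possible travel times, so one day the display changes for the last time. Each day's traffic is the response of a freshly drawn population to that day's display, and so its distribution settles as well.

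In this paper, we turn this observation into a proof of the theorem, which is:
\begin{itemize}
\item elementary, in that the only limit theorem it uses is bounded convergence;
\item free of conditions on the costs, which need not be Lipschitz or even continuous;
\item explicit, in that it identifies the limit as the response to the final signal.
\end{itemize}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stability} contains the theorem and its whole proof. Section~\ref{sec:instance} computes the limit on a small instance. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and remaining questions. Appendix~\ref{sec:lockin} shows that the ``unique limit'' of the theorem cannot be taken to mean a limit common to all initial signals.

\section{Model}
\label{sec:model}

The model is that of \cite[Sections 2 and 3]{MSY16}, and we keep its notation.

\subsection{Actions and their Costs}

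In each period $t=1,2,\ldots$, each of $N$ agents takes one of the actions $A_1,\ldots,A_M$. We write $n_t^m$ for the load on $A_m$, that is, the number of agents taking it, and $n_t=(n_t^1,\ldots,n_t^M)$. The vector $n_t/N$ is the \emph{congestion profile}. The cost of $A_m$ in period $t$ is $c_m(n_t^m)$, for a function $c_m:[0,N]\to\mathbb R_+$.

\subsection{The Signalling Scheme}

At the start of period $t$, the authority broadcasts a signal $s_t$, which consists of one interval $[\lo_t^m,\hi_t^m]$ per action. Under \emph{infinite recall}, $r(t)=t$, the end-points for $t\geq2$ are
\begin{equation}
\lo_t^m=\min_{1\leq j<t}c_m(n_j^m),\qquad
\hi_t^m=\max_{1\leq j<t}c_m(n_j^m).
\label{eq:signal}
\end{equation}
Consequently, for $t\geq2$,
\begin{equation}
\lo_{t+1}^m=\min\{\lo_t^m,c_m(n_t^m)\},\qquad
\hi_{t+1}^m=\max\{\hi_t^m,c_m(n_t^m)\}.
\label{eq:update}
\end{equation}
The initial signal $s_1$ precedes all observations and is arbitrary. Definition \eqref{eq:signal} \emph{discards} it after the first period. One may instead \emph{retain} it, by using \eqref{eq:update} from $t=1$ on in place of \eqref{eq:signal}. Our results hold under both conventions.

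\subsection{Agent Population and Policies}

Agents have types in a finite set $\Omega\subset[0,1]$. An agent of type $\omega$ follows the policy $\pi^\omega$: it takes an action $A_m$ that minimises the score
\[
\omega\,\lo_t^m+(1-\omega)\,\hi_t^m ,
\]
breaking ties uniformly at random. The proportions of the types in period $t$ form the \emph{population profile} $\mu_t$, a random element of a finite set $\{\eta_1,\ldots,\eta_K\}$ of probability measures on $\Omega$.

The lots that break ties are drawn in the same way in every period, independently across periods and of the population profiles. Let $\xi_t$ consist of $\mu_t$ and the lots of period $t$. The policies then define a map $g$, the same for all $t$, with
\begin{equation}
n_t=g(s_t,\xi_t)\in\cN,
\label{eq:response}
\end{equation}
where $\cN$ is the set of possible load vectors. This set is \emph{finite}, since $\cN\subseteq\{0,\ldots,N\}^M$ when the agents are indivisible.

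The model of \cite{MSY16} also permits fractional numbers $N\eta_k(\omega)$ of agents. A type facing a tie may then move as a block to a random minimiser, or split equally among the minimisers, as in the simulations there. Either way, the load vector is determined by $k$ and the set of actions that each type uses, so $\cN$ is again finite.

\section{A Stability Analysis}
\label{sec:stability}

We make the same assumption on the population as \cite{MSY16}.

\begin{assumption}[``Population Renewal'']
\label{as:renewal}
The profiles $\mu_1,\mu_2,\ldots$ are independent, and each equals $\eta_k$ with probability $d_k\in(0,1)$, where $\sum_k d_k=1$.
\end{assumption}

The $\xi_t$ are then i.i.d. For a fixed signal $s$ and for $v\in\cN$, let
\[
q_v(s)=\P\big(g(s,\xi_1)=v\big)
\]
be the probability that a fresh population responds to $s$ with the load vector $v$.

\begin{theorem}[``Asymptotic Stability for Arbitrary Costs'']
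\label{thm:main}
Consider infinite recall under Assumption~\ref{as:renewal}. Let the cost functions be arbitrary, and let the initial signal $s_1$ be fixed, or random and independent of $(\xi_t)_{t\geq1}$. Then, on every sample path, $s_t$ equals some signal $s_\infty$ for all large $t$. Moreover, the congestion profile $n_t/N$ converges in distribution to an $M$-dimensional random variable $Z$. For the given $s_1$, the law of $Z$ is unique, and
\begin{equation}
\P(Z=v/N)=\E\,q_v(s_\infty),\qquad v\in\cN.
\label{eq:limit}
\end{equation}
\end{theorem}

\begin{proof}
We show first that the signal stops changing, and then pass to the limit.

\textbf{(Step 1)} Fix a sample path. By \eqref{eq:update}, each of the sequences $(\lo_t^m)_{t\geq2}$ and $(\hi_t^m)_{t\geq2}$ is monotone, and each of its terms either equals its first term or lies in the finite set $\{c_m(v^m):v\in\cN\}$. A monotone sequence with finitely many values is eventually constant. Hence $s_\infty=\lim_t s_t$ exists, and $s_t=s_\infty$ for all large $t$.

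\textbf{(Step 2)} The signal $s_t$ is a function of $s_1,\xi_1,\ldots,\xi_{t-1}$, so it is independent of $\xi_t$. Thus $\P(n_t=v)=\E\,q_v(s_t)$ by \eqref{eq:response}. The variables $q_v(s_t)$ lie in $[0,1]$ and, by Step~1, eventually equal $q_v(s_\infty)$. Bounded convergence gives
\[
\P(n_t=v)\longrightarrow\E\,q_v(s_\infty)\qquad\text{for every }v\in\cN.
\]
As $\cN$ is finite, these limits sum to one, and $n_t/N$ converges in distribution to the law \eqref{eq:limit}. A sequence of laws has at most one limit.
\end{proof}

Theorem 1 of \cite{MSY16} asserts that there is a constant $k'$ such that, under Assumption~\ref{as:renewal}, the profile $n_t/N$ converges in distribution to a unique limit whenever the costs are $\ell$-Lipschitz with $\ell<1/(Nk')$. This follows from Theorem~\ref{thm:main}, with any $k'>0$.

Notice that the response of the agents jumps wherever a type switches actions, which is an obstacle to estimates of contraction. The jumps do no harm in Step~2, because $s_t$ reaches its limit in finite time.

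\section{A Worked Instance}
\label{sec:instance}

The final signal can be random even when $s_1$ is fixed, as the following instance shows. Let $M=2$, let $N$ be a positive multiple of $5$, and for any $\ell>0$ take the $\ell$-Lipschitz costs
\[
c_1(z)=\ell z/2,\qquad c_2(z)=\ell z.
\]
Let $\Omega=\{0,1/2\}$, and let the proportion of type $0$ be $2/5$ or $3/5$, with probability $1/2$ each, independently across periods. We measure loads in units of $N/5$ and costs in units of $\ell N/10$, so that loads $(a,b)$ produce costs $(a,2b)$. Three signals are of interest:

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{2}{c}{Scores of $A_1$, $A_2$} & & \\
Signal & $\omega=0$ & $\omega=1/2$ & Loads & Costs\\
\midrule
$x=([2,5],[0,6])$ & $5<6$ & $3.5>3$ & $(2,3)$ or $(3,2)$ & $(2,6)$ or $(3,4)$\\
$y=([0,5],[0,10])$ & $5<10$ & $2.5<5$ & $(5,0)$ & $(5,0)$\\
$w=([3,5],[0,4])$ & $5>4$ & $4>2$ & $(0,5)$ & $(0,10)$\\
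\bottomrule
\end{tabular}
\end{center}

Under $x$ and under $y$, the costs fall within the announced intervals. The update \eqref{eq:update} therefore leaves both signals unchanged, whichever population is drawn.

Let us start from $s_1=x$ and discard it after the first period. There are two equally likely cases:
\begin{enumerate}
\item If $n_1=(2,3)$, then $s_2=([2,2],[6,6])$, $n_2=(5,0)$, and $s_3=x$.
\item If $n_1=(3,2)$, then $s_2=([3,3],[4,4])$, $n_2=(5,0)$, $s_3=w$, $n_3=(0,5)$, and $s_4=y$.
\end{enumerate}
So $s_\infty$ is $x$ or $y$, with probability $1/2$ each. By \eqref{eq:limit}, the limit $Z$ takes the values $(1,0)$, $(2/5,3/5)$, and $(3/5,2/5)$ with probabilities $1/2$, $1/4$, and $1/4$.

\section{Related Work}
\label{sec:related}

Within control, the closest work is \cite{MSY16}, which builds on the randomised schemes of \cite{MSY15}. The model, the recursion \eqref{eq:update}, and the plan of analysing the signal before the congestion all come from \cite{MSY16}, and we know of no other proof of its theorem. The argument there compares the updates of two signals through a case analysis, estimates the sensitivity of the loads to the signal, and invokes \cite{BDEG88,BEH89}. Our contribution is to replace all three steps by monotonicity along a single sample path. Epperlein and Mare\v{c}ek \cite{EM16} also argue by contraction, for exponential smoothing and Markovian populations, while \cite{MSY17} optimises over sub-intervals and refers to \cite{MSY16} for convergence. Fioravanti et al.\ \cite{FMSSW19} study when the long-run behaviour of a controlled ensemble is independent of its initial conditions.

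Within applied probability, Diaconis and Freedman \cite{DF99} survey iterated random functions that contract on average. The mechanism here is instead the textbook one of absorption in a finite Markov chain \cite{KS60}: the signal never returns to a value it has left. We claim no novelty for that principle, and our proof needs none of the accompanying theory.

Within economics, the policy $\pi^\omega$ is known as the Hurwicz criterion. It is also known that remembered bad outcomes can keep a decision maker away from an action for good. See Sarin \cite{Sarin00} for a single decision maker, and Huck and Sarin \cite{HS04} for convergence of play in games with limited memory. The signal $y$ of Section~\ref{sec:instance} has a similar effect: one congested period keeps $A_2$ empty ever after.

\section{Conclusion and Future Work}
\label{sec:conclusion}

With infinite recall and a population drawn i.i.d.\ from finitely many profiles, congestion under extreme signalling converges in distribution because records can be broken only finitely often. The shape of the costs affects what the limit is, but not whether it exists.

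The argument does not cover a finite window $r$, where old records expire and monotonicity is lost. When does the congestion converge in that case? Can a slowly growing window make the limit independent of the initial signal? With infinite recall, how should an authority choose its first signals so that the limit has a low social cost?

\appendix

\section{An Analysis of Lock-In}
\label{sec:lockin}

The statement of \cite[Theorem 1]{MSY16} does not mention the initial signal. The argument by contraction, however, suggests reading ``unique'' as ``the same for every initial signal''. That stronger claim is false for every $k'>0$, even if $k'$ may depend on $N$, $M$, and the law of the population.

\begin{proposition}[``Lock-In'']
\label{prop:lockin}
For every $\ell>0$ and every positive multiple $N$ of $5$, the instance of Section~\ref{sec:instance} satisfies Assumption~\ref{as:renewal} and has $\ell$-Lipschitz costs, yet the initial signals $x$ and $y$ lead to different limit laws under infinite recall. This holds whether the initial signal is discarded or retained.
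\end{proposition}

\begin{proof}
The assumption and the Lipschitz bound hold by construction. We compare the values of $p=\P(Z=(1,0))$, in the units of Section~\ref{sec:instance}.

Suppose that $s_1$ is retained. Both $x$ and $y$ are fixed by \eqref{eq:update}, so the table gives $p=0$ for $s_1=x$ and $p=1$ for $s_1=y$.

Suppose that $s_1$ is discarded. For $s_1=x$, we have already found $p=1/2$. For $s_1=y$, we get $n_1=(5,0)$, $s_2=([5,5],[0,0])$, $n_2=(0,5)$, and $s_3=y$, so $p=1$.
\end{proof}

The same instance shows that the contraction claimed in \cite{MSY16} fails in general. Let $H_k$ be the map that \eqref{eq:update} induces on signals when the population is $\eta_k$. Inequality (17) of \cite{MSY16} states that
\[
\sum_k d_k\log\frac{\lVert H_k(x)-H_k(y)\rVert_1}{\lVert x-y\rVert_1}<0
\]
for all distinct signals $x$ and $y$, viewed as vectors of end-points. Our $x$ and $y$ are fixed by every $H_k$, so the sum is zero, for every $\ell>0$. The convergence asserted in \cite[Theorem 1]{MSY16} holds nonetheless, by Theorem~\ref{thm:main}.

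\end{document}
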